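# Exponentially Long Trajectories of Analog Neural Networks for Convex Quadratic Optimization

Claude

*Autonomous unpublished manuscript*

## 1 Neural Network Model

We study the analog network with $n$ neurons

$$\dot u=-u+d+Wg(u), \tag{1.1}$$

where $g$ acts on each coordinate. Throughout, an *activation function* is a nondecreasing, locally Lipschitz function $g:(-\infty,\gamma)\to\mathbb R$, where either $\gamma=\infty$ or $g(u)\to\infty$ as $u\to\gamma$.

Adler and Verma [1] take $W=-Q$ and $d=-c$, with $Q$ symmetric positive semi-definite, in order to minimize $\frac12x^TQx+c^Tx$ over $x\ge0$. In the variables $z=-u$ and $x=g(u)$ the dynamics is

$$\dot z=-z+c+Qx,\qquad x=g(-z). \tag{1.2}$$

They show that the affine space $c+\operatorname{range}Q$ is invariant and carries a dual energy function. When $Q$ is a projection matrix, they identify $z(t)$ with projected steepest descent on that energy. We ask how direct this descent is, by comparing the length of the trajectory with the distance between its ends.

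For steepest descent on a convex function in dimension $n$, this ratio is at most $2^{O(n\log n)}$ by the work of Manselli and Pucci [11] (see also [7], [9]). Gupta, Balakrishnan and Ramdas [9] show that the worst ratio is $\Theta(\sqrt n)$ for quadratic functions and for separable functions. These cases cover networks with affine $g$ or diagonal $Q$, and $\sqrt n$ is the largest earlier lower bound we know of for (1.2). The exponential transients of Šíma and Orponen [14] concern convergence time for nonconvex energies. Ryu's infinitely long trajectory [13] uses momentum.

The dual energy is a quadratic plus a separable function, so a polynomial bound might be expected. We show that there is none. For trajectories in the invariant affine space, measured in the norm of the dual energy, **the worst ratio is $2^{\Theta(n)}$**. The lower bound holds when $Q$ is a projection matrix and $g$ is the logarithmic barrier activation. If $Q$ may be a multiple of a projection, it holds for every nonconstant activation function that is bounded below. The same construction gives linear programs with exponentially long steepest descent paths.

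## 2 Trajectory Length Problem

A *dual trajectory* is a solution of (1.2) with $z(0)-c\in\operatorname{range}Q$. By Proposition 3.1 below it exists for all $t\ge0$ and has a limit $z(\infty)$. Let $Q^+$ be the pseudo-inverse of $Q$, and put

$$\|v\|_Q=(v^TQ^+v)^{1/2},\qquad \operatorname{len}(z)=\int_0^\infty\|\dot z\|_Q\,dt,\qquad \operatorname{dist}(z)=\|z(0)-z(\infty)\|_Q .$$

Projections are always orthogonal. If $Q$ is a positive multiple of a projection, the ratio of these two quantities is the same as in the Euclidean norm $\|\cdot\|$. The vector of ones is $e$.

**Problem 2.1** How large can $\operatorname{len}(z)/\operatorname{dist}(z)$ be for a dual trajectory with $n$ neurons?

Call activation functions $\{g_\beta:\beta>0\}$ a *penalty family* if their domains contain $(-\infty,0)$ and, as $\beta\to0$,

$$g_\beta(u)\to0\quad(u<0),\qquad g_\beta(u)\to\infty\quad(u>0).$$

Here $g_\beta$ is read as $\infty$ outside its domain. Examples are $-\beta/u$, $\exp(u/\beta)$ and $\max(u,0)/\beta$. The families in Proposition 4.3 of [1] also qualify, since their convex primitives tend to a constant for $u<0$ and to infinity for $u>0$.

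**Theorem 2.2 Lower Bound**
*There are absolute constants $\alpha>0$ and $n_0$ such that the following hold for every $n\ge n_0$.*

**(a)** *There are an $n\times n$ projection matrix $Q$, a vector $c$ and a point $z^0>0$ in $c+\operatorname{range}Q$ such that, for every penalty family and all small enough $\beta$, the dual trajectory starting at $z^0$ satisfies*
$$\operatorname{len}(z)\ge2^{\alpha n}\operatorname{dist}(z)>0 .$$

**(b)** *For every nonconstant activation function that is bounded below, the same inequality holds for a dual trajectory of some $n$-neuron network in which $Q$ is a positive multiple of a projection.*

Part (b) includes $\tanh$, the logistic function and $\max(u,0)$.

**Theorem 2.3 Upper Bounds**
*Suppose that $Q$ is symmetric positive semi-definite of rank $r$ and $g$ is an activation function. Then every dual trajectory satisfies*

**(a)** $\operatorname{len}(z)\le(r+1)\binom{2r}{r}\operatorname{dist}(z)\le(n+1)4^n\operatorname{dist}(z)$,

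**(b)** $\operatorname{len}(z)\le\Big(2+\sqrt{\tfrac12\ln(1+\Gamma\|Q\|)}\Big)\operatorname{dist}(z)$, *if $g$ is $\Gamma$-Lipschitz on $\mathbb R$.*

Thus, for a Lipschitz activation, exponential length requires a doubly exponential gain $\Gamma\|Q\|$. Our examples accordingly use very large real data. Our constant $\alpha$ is very small, and we have not tried to optimize it.

Section 3 proves the upper bounds. Sections 4 and 5 prove the lower bound, which is the main result.

## 3 Upper Bounds

### 3.1 Dual Model

We begin with standard facts about convex gradient flows [5]. Related contraction estimates for symmetric networks are in [6]. Assume $r\ge1$, write $Q=AA^T$ with $A$ of full column rank $r$, and put $z=c+Ay$. Since $A^TQ^+A=I$, the norm $\|\cdot\|_Q$ becomes the Euclidean norm in $y$. Equation (1.2) becomes

$$\dot y=-y+A^Tx=-\nabla f(y),\qquad f(y)=\tfrac12\|y\|^2+\sum_{i=1}^n\Phi(-(c+Ay)_i),\qquad \Phi'=g. \tag{3.3}$$

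**Proposition 3.1** *Every solution of (3.3) exists for all $t\ge0$ and converges to the minimizer $y^*$ of $f$. Moreover,*

**(i)** $\exp(t)\|\dot y(t)\|$ *is nonincreasing, and*

**(ii)** *for each $t'\le\infty$, the distance $\|y(t)-y(t')\|$ is nonincreasing for $t\le t'$.*

**Proof :** The function $f$ is 1-strongly convex on its open convex domain, so any two solutions approach each other at rate at least 1. Comparing a solution with its time shifts gives (i). Hence $y$ and $A^Tx=\dot y+y$ are bounded, and so is

$$\sum_i(x_i-x_i(0))(z_i(0)-z_i)=(A^Tx-A^Tx(0))^T(y(0)-y).$$

Each term on the left is nonnegative, and it tends to infinity if $-z_i$ approaches a finite $\gamma$. The solution therefore stays in a compact subset of the domain. It exists for all time and, by (i), converges to a stationary point. Finally, for $t\le t'$, convexity gives $\frac{d}{dt}\frac12\|y(t)-y(t')\|^2\le f(y(t'))-f(y(t))\le0$. ∎

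Curves with property (ii) are called *self-contracted*.

### 3.2 Length Estimates

Part (a) follows the mean width argument of [11]. The better dependence on dimension comes from the Rogers–Shephard inequality [12]: $\operatorname{vol}(U-U)\le\binom{2r}{r}\operatorname{vol}U$ for every convex body $U\subset\mathbb R^r$.

**Proof of Theorem 2.3 :** Put $R=\|y(0)-y^*\|$.

(a) Let $B$ be the unit ball. For $\xi\in B$ put $m_\xi(t)=\inf_{t'\ge t}\xi^Ty(t')$. This function is nondecreasing, and by (ii) its total increase is at most $R$.

Fix $t$ with $\dot y(t)\ne0$. Let $C$ be the closed convex cone generated by the vectors $y(t')-y(t)$ for $t'\ge t$. By (ii), any two of these vectors have a nonnegative inner product. So $C$ lies in its dual cone $C^*$. Put $U=C^*\cap B$. Every vector is the orthogonal sum of its projections on $C$ and $-C^*$. Hence $B\subset U-U$, and $\operatorname{vol}U\ge\operatorname{vol}B/\binom{2r}{r}$.

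Let $\xi$ be interior to $U$, so that $\xi^Tv\ge\theta\|v\|$ on $C$ for some $\theta>0$. Since $\dot y(t)\in C$, the function $\xi^Ty$ is strictly increasing on some interval $[t,t_1]$. For $t'\ge t_1$, property (ii) gives

$$\xi^T(y(t')-y(t))\ge\theta\|y(t')-y(t)\|\ge\tfrac\theta2\|y(t_1)-y(t)\|>0 .$$

Therefore $m_\xi$ agrees with $\xi^Ty$ at $t$ and just to the right of $t$.

The linear function $\xi\mapsto\xi^T\dot y(t)$ is nonnegative on $U$, and $U$ contains $v=\dot y(t)/\|\dot y(t)\|$. For $0\le s\le1$ the function is at least $s\|\dot y(t)\|$ on $sv+(1-s)U\subset U$. Its mean over $U$ is thus at least $\|\dot y(t)\|/(r+1)$. By Fatou's lemma, for almost every $t$,

$$\frac d{dt}\int_Bm_\xi(t)\,d\xi\ \ge\ \frac{\operatorname{vol}B}{(r+1)\binom{2r}{r}}\,\|\dot y(t)\|.$$

Integrating in $t$ proves (a).

(b) The gradient of $f$ has Lipschitz constant $\kappa=1+\Gamma\|Q\|$. So $\|\dot y\|\le\kappa R$, and the length on $[0,1/\kappa]$ is at most $R$. By convexity, the derivative of $t(f(y)-f(y^*))+\frac12\|y-y^*\|^2$ is at most $-t\|\dot y\|^2$. This gives the classical estimate $\int_0^\infty t\|\dot y\|^2dt\le R^2/2$.

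By Cauchy–Schwarz, the length on $[1/\kappa,1]$ is at most $R\sqrt{\frac12\ln\kappa}$. The same estimate and (i) give $\|\dot y(1)\|\le R$, so the remaining length is at most $R$. ∎

## 4 Construction

We build a polygon of length at least $1.13^k$ whose ends are at distance 1. It is an iterated discrete helix. Helices are familiar in this subject (see [8]), and we claim no novelty for using them to lengthen a curve. The difficulty is that the polygon has exponentially many segments, while only $O(k)$ neurons are available to steer along it.

Following Yannakakis [15], we count constraints by nonnegative rank. For a nonnegative matrix $S$, let $\operatorname{rk}_+S$ be the least $p$ such that $S(i,j)=\xi_i^T\zeta_j$ with all $\xi_i,\zeta_j\in\mathbb R^p_+$. This quantity is subadditive. Repeating or positively rescaling rows and columns does not change it, and appending a nonnegative row or column raises it by at most 1. We also need a standard discretization.

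**Lemma 4.1** *A matrix of rank at most $\rho$ with entries in $[\theta,1]$, where $\theta>0$, has nonnegative rank at most $(2\lceil\rho/\theta\rceil+1)^\rho$.*

**Proof :** Among the columns, choose a basis of maximal volume. By Cramer's rule every column has coordinates in $[-1,1]$ in this basis. Take the coordinate grid of mesh $1/\lceil\rho/\theta\rceil$. Each column is a convex combination of the corners of its cell. These corners differ from it by at most $\theta$ in every entry, so they are nonnegative vectors. ∎

### 4.1 The Polygon

Put $h=1/60$ and $q=2h$. For $1\le a\le48$ and $0\le b\le48$ define

$$\omega_a=\Big(1,\cos\frac{a\pi}6,\sin\frac{a\pi}6\Big),\qquad P_b=\Big(\frac1{10},0,0\Big)+h\sum_{a=1}^b\omega_a,\qquad D(a,b)=\omega_a^T(P_b-P_a).$$

Then $P_{48}=(9/10,0,0)$ and $\omega_a^T\omega_b=1+\cos((a-b)\pi/6)\in[0,2]$. A sum of consecutive vectors $(\cos\frac{a\pi}6,\sin\frac{a\pi}6)$ has norm at most $1/\sin(\pi/12)<4$. Consequently

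$$D(a,a)=0,\quad D(a,a-1)=-q,\quad D(a,b)\ge1.86h\ \ (b>a),\quad |D(a,b)|\le(|b-a|+4)h. \tag{4.4}$$

The polygon $\Pi_k\subset\mathbb R^{2k+1}$ runs from $0$ to $e_1=(1,0,\dots,0)$. The polygon $\Pi_0$ is a single segment. The polygon $\Pi_{k+1}$ consists of an entry segment from $0$ to $(P_0,0)$, the copies $T_1\Pi_k,\dots,T_{48}\Pi_k$, and an exit segment from $(P_{48},0)$ to $e_1$. Here

$$T_a(\tau,y')=(P_{a-1}+h\tau\omega_a,\ \sqrt2\,h\,y'),\qquad \tau\in\mathbb R,\ y'\in\mathbb R^{2k}.$$

Each $T_a$ is a similarity of ratio $\sqrt2h$. So the length of $\Pi_k$ is $L_k\ge(0.8\sqrt2)^k\ge1.13^k$.

Let $y_0,\dots,y_N$ be the vertices of $\Pi_k$, and let $\tau_j$ be the first coordinate of $y_j$. The $\tau_j$ increase strictly, and they lie in $[0.1,0.9]$ at the *inner* vertices $0<j<N$. Segment $i$ runs from $y_{i-1}$ to $y_i$. Let $v_i$ be its direction, scaled to have first coordinate 1. Put

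$$G_k(i,j)=v_i^T(y_j-y_i),\qquad E_k(i)=G_k(i,N),\qquad \sigma_i=-G_k(i,i-1)>0 .$$

Given positive weights $w_i$, put

$$f_j=\sum_{i>j}\sigma_iw_i,\qquad F_k(i,j)=\frac{f_j-f_i}{w_i},\qquad S_k=G_k+F_k. \tag{4.5}$$

For any weights,

$$S_k(i,i-1)=S_k(i,i)=0. \tag{4.6}$$

The inequalities $S_k\ge0$ say that some convex function has the values $f_j$ at the vertices and the subgradient $-w_iv_i$ along segment $i$. The following proposition says that this can be certified with few constraints.

**Proposition 4.2** *There is an absolute constant $C$ such that, for every $k$, the weights can be chosen with $S_k\ge0$ and $\operatorname{rk}_+S_k\le Ck+2$.*

As in the recursive formulations of [4] and [10], all copies of $\Pi_k$ will share one set of constraints. The matrix $G_k$ has growing rank, and we share it with equal multipliers on all copies. The matrix $F_k$ calls for very unequal multipliers. We separate the two by a matrix $K$ of bounded rank, writing $S_k=(G_k-K)+(K+F_k)$.

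It is convenient to name segments and inner vertices by words. The segment of $\Pi_0$ is $\mathsf{out}$. The segments of $\Pi_{k+1}$ are $\mathsf{in}$, $\mathsf{out}$, and the words $ai$, meaning segment $i$ of copy $a$. Its inner vertices are the two-letter words $p_b\star$, meaning $(P_b,0)$, and the words $bj$, meaning inner vertex $j$ of copy $b$.

If $v_i=(1,v')$ then $v_{ai}=(\omega_a,\sqrt2v')$. Substitution gives $\sigma_{ai}=q\sigma_i$ and

$$\begin{aligned}
G_{k+1}(ai,bj)&=qG_k(i,j)+D(a,b)+h(1-\tau_j)(2-\omega_a^T\omega_b),\\
G_{k+1}(ai,p_b\star)&=qE_k(i)+D(a,b),\\
E_{k+1}(ai)&=qE_k(i)+D(a,48)+0.1 .
\end{aligned} \tag{4.7}$$

At a vertex with first coordinate $\tau$, the rows $\mathsf{in}$ and $\mathsf{out}$ of $G_k$ equal $\tau-0.1$ and $\tau-1$. Thus $E_k(\mathsf{in})=0.9$ and $E_k(\mathsf{out})=0$. By induction, $E_k(i)\ge0.1$ for every $i\ne\mathsf{out}$.

### 4.2 A Matrix of Bounded Rank

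Define $\varphi$ on pairs of letters by the following table, where rows give the first argument.

| | $b$ $(1\le b\le48)$ | $p_b$ $(0\le b\le48)$ | $\star$ |
|---|---|---|---|
| $a$ | $D(a,b)-h/100$ if $a\ne b$; $0$ if $a=b$ | $D(a,b)$ | $D(a,48)+1/20$ |
| $\mathsf{in}$ | $(b-1)h+h/20$ | $bh$ | $0.9$ |
| $\mathsf{out}$ | $(b-1)h+h/20-0.9$ | $bh-0.9$ | $0$ |

Pad all words on the right with blanks, and let $\varphi=0$ on every pair not in the table. By (4.4), $|\varphi|\le0.9$. For words $i=i_0i_1\cdots$ and $j=j_0j_1\cdots$ put

$$K^0(i,j)=\sum_{l\ge0}q^l\varphi(i_l,j_l),$$

$$K(i,j)=K^0(i,j)+\sum_{\substack{0\le l<m\\ 8\mid m-l}}q^{(l+m)/2}\big[\varphi(i_l,j_m)-\varphi(j_l,j_m)+\varphi(i_m,j_l)-\varphi(i_m,i_l)\big].$$

Superposing scales that lie in the same residue class is an idea from Assouad's embedding theorem [3]. The subtracted terms keep the self-similarity exact. Put $\varepsilon=10^{-5}$, and note that $h/200>3\varepsilon$.

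**Lemma 4.3** *The matrix $K$ has the following properties.*

**(i)** *Its rank is at most $402$.*

**(ii)** $K(ai,aj)=qK(i,j)$ *for $1\le a\le48$.*

**(iii)** $|K-K^0|\le\varepsilon$, *and $K=K^0$ when both words have at most two letters.*

**(iv)** $|K^0(i,j)|\le0.9$ *for a segment $i$ and an inner vertex $j$.*

**Proof :** Up to a function of $i$ and a function of $j$, $K(i,j)$ is the sum of $q^{(l+m)/2}\varphi(i_l,j_m)$ over all $l\equiv m\pmod8$. For one residue class this sum is

$$\sum_s\Big(\sum_{l:\,i_l=s}q^{l/2}\Big)\Big(\sum_mq^{m/2}\varphi(s,j_m)\Big),$$

where $s$ ranges over the 50 row letters of the table. So the rank is at most $8\cdot50+2$.

The bracket in the definition of $K$ vanishes when $i_l=j_l$, and $\varphi(a,a)=0$. This gives (ii). The bracket also vanishes when $i_m$ and $j_m$ are both blank. The whole correction has absolute value at most $3.6q^4/((1-q)(1-q^4))<\varepsilon$, which gives (iii).

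If $i$ is $\mathsf{in}$ or $\mathsf{out}$, then $K^0(i,j)$ has only one term. Otherwise $|K^0(i,j)|\le52h+0.9q/(1-q)<0.9$. ∎

### 4.3 Factorization

Restrict the columns to inner vertices, and put $R_k=G_k-K$ and $Z_k=K+F_k$. For $k=0$ these matrices have no columns. At level $k+1$ they consist of $48^2$ *blocks* of entries $(ai,bj)$, one for each pair $(a,b)$, and a *border*. The border is formed by the rows $\mathsf{in},\mathsf{out}$ and the 49 columns $p_b\star$.

Let $C_0$ be the bound of Lemma 4.1 for $\rho=808$ and $\theta=h/200$. Put $C_1=48^2C_0+51$.

**Lemma 4.4** $R_k\ge0$ *and* $\operatorname{rk}_+R_k\le C_1k$.

**Proof :** We use induction on $k$, and start with the border of $R_{k+1}$.

In the rows $\mathsf{in}$ and $\mathsf{out}$, we have $G_{k+1}=K^0=K$ at the columns $p_b\star$. At a column $bj$ we have $G_{k+1}-K^0=h\tau_j-h/20\ge h/20>\varepsilon$.

At an entry $(ai,p_b\star)$, (4.7) gives

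$$G_{k+1}-K^0=q\big(E_k(i)-\varphi(i_0,\star)\big).$$

If $i$ is $\mathsf{in}$ or $\mathsf{out}$, this is zero and $K=K^0$. Otherwise it is at least $q/20>\varepsilon$, by the last line of (4.7). So the border is nonnegative.

Now subtract $qR_k$ from every block. The subtracted matrix has the same nonnegative rank as $R_k$. The diagonal blocks become zero, by (4.7) and Lemma 4.3(ii). For $a\ne b$ the remainder is

$$D(a,b)+h(1-\tau_j)(2-\omega_a^T\omega_b)-K(ai,bj)+qK(i,j).$$

It has rank at most 805, and it is within $2\varepsilon$ of $h/100+h(1-\tau_j)(2-\omega_a^T\omega_b)$. Its entries therefore lie in $[h/200,1]$, and its nonnegative rank is at most $C_0$. Adding the 51 border rows and columns gives $\operatorname{rk}_+R_{k+1}\le\operatorname{rk}_+R_k+C_1$. ∎

**Lemma 4.5** *The weights of $\Pi_k$ can be chosen so that*

**(i)** $f_i/w_i\le\varepsilon$ *for all $i$, and hence $F_k\ge-\varepsilon$,*

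**(ii)** $F_k(i,0)\ge2$ *for every segment $i$ except the first, and*

**(iii)** $Z_k\ge0$ *and* $\operatorname{rk}_+Z_k\le C_1k$.

**Proof :** For $k=0$ take the weight 1. Given the weights of $\Pi_k$, fix $\lambda\in(0,1)$ such that every entry of $\lambda Z_k$ is at most $\varepsilon$. Give $\Pi_{k+1}$ the weights

$$w_{\mathsf{in}}=1,\qquad w_{ai}=M^{-a}w_i,\qquad w_{\mathsf{out}}=M^{-49},$$

where $w_i$ is a weight of $\Pi_k$. We show that every large enough $M$ works. Within one copy, including its end vertices, $F_{k+1}=qF_k$.

As $M\to\infty$ we have $f_{\mathsf{in}}/w_{\mathsf{in}}\to0$ and $f_{ai}/w_{ai}\to qf_i/w_i$, while $f_{\mathsf{out}}=0$. This gives (i). Every weight other than $w_{\mathsf{in}}$ tends to zero, which gives (ii).

*The border.* We use the equalities $K=G_{k+1}$ found in the proof of Lemma 4.4.

- **Row $\mathsf{in}$.** At $p_0\star$ we have $K=F_{k+1}=0$. Elsewhere $K^0\ge h/20$, so $Z_{k+1}\ge h/20-2\varepsilon>0$.
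- **Row $\mathsf{out}$.** At $p_{48}\star$ we have $K=G_{k+1}$, so $Z_{k+1}=0$ by (4.6). Elsewhere $F_{k+1}\to\infty$.
- **Entry $(ai,p_b\star)$ with $b\ge a$.** If $b=a$ and $i=\mathsf{out}$, then $K=F_{k+1}=0$. Otherwise $K^0=D(a,b)+q\varphi(i_0,\star)\ge q/20>2\varepsilon$, so $Z_{k+1}>0$.
- **Entry $(ai,p_b\star)$ with $b=a-1$.** If $i$ is the first segment of $\Pi_k$, then $K=G_{k+1}$ and $Z_{k+1}=0$ by (4.6). Otherwise $K\ge-q-\varepsilon$ and $F_{k+1}=qF_k(i,0)\ge2q$.
- **Entry $(ai,p_b\star)$ with $b<a-1$.** Here $F_{k+1}\to\infty$.

So the border is nonnegative for large $M$.

*The blocks.* Subtract $q\lambda^{b-a}Z_k$ from block $(a,b)$. The subtracted matrix arises from $Z_k$ by repeating and rescaling rows and columns, so it has the same nonnegative rank. The diagonal blocks become zero. Since $F_k$ and $F_{k+1}$ have rank at most 2, every other remainder has rank at most 808.

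Suppose $b>a$. By (4.4) and Lemma 4.3(iv),

$$K^0(ai,bj)\ge1.86h-0.01h-0.9q=h/20 .$$

In this block $-\varepsilon\le F_{k+1}\le0$, and the subtracted entries lie in $[0,\varepsilon]$. The remainder has entries in $[h/20-3\varepsilon,1]$, so its nonnegative rank is at most $C_0$.

Suppose $b<a$. As $M\to\infty$, the remainder multiplied by $M^{b-a}$ converges to $qf_j/w_i$, where $f_j$ and $w_i$ refer to $\Pi_k$. This is a matrix of rank one, and it is positive because $j$ is an inner vertex. For large $M$, rescaling rows and columns therefore puts all entries of the remainder in $[1/2,1]$. Again its nonnegative rank is at most $C_0$.

Adding the blocks and the border proves (iii). ∎

**Proof of Proposition 4.2 :** On inner vertices $S_k=R_k+Z_k$. It remains to check that the two end columns are nonnegative. The entry $S_k(i,N)=E_k(i)-f_i/w_i$ is zero for the last segment and at least $0.1-\varepsilon$ otherwise. The entry $S_k(i,0)=E_k(i)-1+F_k(i,0)$ is zero for the first segment and at least 1 otherwise. So $C=2C_1$ works. ∎

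## 5 Optimization

We now turn the factorization into a network. Given a large $n$, put $k=\lfloor(n-4)/(C+2)\rfloor$ and $p=n-2k-1$, so that $p\ge Ck+3$. Let $N$ be the number of segments of $\Pi_k$, and put $\delta=1/(16N)$.

### 5.1 Reference Trajectory

**Proposition 5.1** *There are an $n\times n$ projection $Q$, vectors $z^*,x^*$, a time $T\le\delta$, a continuous piecewise linear curve $\bar z(t)$ and a piecewise constant curve $\bar x(t)$ such that*

**(i)** $\bar z\ge0$, $\bar x\ge0$, $\bar x^T\bar z=0$ *and* $\bar z-z^*\in\operatorname{range}Q$,

**(ii)** $\bar z=z^*$ *and* $\bar x=x^*$ *for $t\ge T$, and* $\|\bar z-z^*\|\le1+\delta$ *for all $t$,*

**(iii)** $\dot{\bar z}=Q(\bar x-x^*)+\rho(t)$ *with* $\int_0^\infty\|\rho\|\,dt\le\delta$, *and*

**(iv)** *on $[0,T]$, $\bar z$ consists of $N$ segments of total length at least $L_k$.*

**Proof :** Take the weights of Proposition 4.2, and traverse segment $i$ of $\Pi_k$ with velocity $w_iv_i$. Multiplying all weights by one constant does not change $S_k$. So we may assume that the total time $T$ is at most $\delta$.

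Factor the matrix $(w_iS_k(i,j))$ with the nonnegative row $(f_j)$ appended. This gives $\xi_i,\xi_*,\zeta_j\in\mathbb R^p_+$ with

$$\xi_i^T\zeta_j=f_j-f_i+w_iv_i^T(y_j-y_i),\qquad \xi_*^T\zeta_j=f_j. \tag{5.8}$$

Shrink all $\zeta_j$ by a common factor and enlarge all $\xi_i,\xi_*$ by its reciprocal, so that $\sum_i\|\zeta_i-\zeta_{i-1}\|\le\delta$.

Since $E_k\ge0$, the distances $\|y_j-y_N\|$ decrease with $j$, and so are at most 1. Hence the points $z^{(j)}=(y_j+e,\zeta_j)\in\mathbb R^n$ are nonnegative. Let $Q$ be the projection on the span of their differences, and put $z^*=z^{(N)}$ and $x^*=(0,\xi_*)$.

While segment $i$ is traversed, let $\bar z$ move linearly from $z^{(i-1)}$ to $z^{(i)}$, and let $\bar x=(0,\xi_i)$. From time $T$ on, let $\bar z=z^*$ and $\bar x=x^*$. Complementarity follows from (4.6) and $f_N=0$. Thus (i), (ii) and (iv) hold.

By (5.8), the vector $(-w_iv_i,\ \xi_i-\xi_*)$ has the same inner product with every $z^{(j)}$. It therefore lies in the kernel of $Q$. So $Q(\bar x-x^*)=Q(w_iv_i,0)$ on segment $i$. Since $\dot{\bar z}=Q\dot{\bar z}$, the residual is $\rho=Q(0,\dot\zeta)$, where $\zeta(t)$ denotes the last $p$ coordinates of $\bar z(t)$. This proves (iii). ∎

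### 5.2 Dual Trajectories

Let $H\ge1$ bound all entries of $\bar x$ and $\bar z+e$. Put

$$\eta=\frac{\delta^2}{5nH},\qquad c=z^*+\eta e-Qx^*,\qquad z^0=\bar z(0)+\eta e .$$

Then $z^0>0$ and $z^0-c\in\operatorname{range}Q$.

**Proposition 5.2** *Suppose that $g$ is an activation function such that*

**(i)** *$g$ is defined on $(-\infty,0)$ and $|g(u)|\le\eta$ for $-1/\eta\le u\le-\eta$, and*

**(ii)** *$g(u)\ge1/\eta$ for every $u\ge\eta$ in its domain.*

*Then the dual trajectory starting at $z^0$ has $\operatorname{len}(z)\ge L_k/2$ and $0<\operatorname{dist}(z)\le2$.*

**Proof :** The curve $\tilde z=\bar z+\eta e$ satisfies

$$\dot{\tilde z}=-\tilde z+c+Q\bar x+\tilde\rho,\qquad \tilde\rho=\rho+\bar z-z^*,\qquad \int_0^\infty\|\tilde\rho\|\,dt\le3\delta .$$

The difference $\Delta=z-\tilde z$ starts at zero and lies in the range of $Q$. Hence, almost everywhere,

$$\tfrac12\tfrac d{dt}\|\Delta\|^2=-\|\Delta\|^2+(x-\bar x)^T\Delta-\tilde\rho^T\Delta .$$

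Consider one coordinate $l$. If $z_l<-\eta$, then $x_l\ge1/\eta\ge\bar x_l$ and $\Delta_l<0$. So $(x_l-\bar x_l)\Delta_l\le0$.

Suppose instead that $z_l\ge-\eta$. Since $g$ is nondecreasing and $\tilde z_l\in[\eta,1/\eta]$, we have $x_l\Delta_l\le g(-\tilde z_l)\Delta_l\le\eta|\Delta_l|$. Complementarity gives $-\bar x_l\Delta_l=\bar x_l(\eta-z_l)\le2\eta H$.

In both cases $(x_l-\bar x_l)\Delta_l\le\frac12\Delta_l^2+\frac52\eta H$. Summing over $l$,

$$\tfrac12\tfrac d{dt}\|\Delta\|^2\le-\tfrac12\|\Delta\|^2+\tfrac12\delta^2+\|\tilde\rho\|\,\|\Delta\| .$$

Whenever $\|\Delta\|>\delta$, its derivative is thus at most $\|\tilde\rho\|$. It follows that $\|\Delta\|\le4\delta$ for all time.

Sampling $z$ at the times when $\bar z$ is at a vertex gives $\operatorname{len}(z)\ge L_k-8N\delta\ge L_k/2$. Also $\operatorname{dist}(z)\le1+5\delta\le2$. The distance is positive by Proposition 3.1(ii), because the trajectory is not constant. ∎

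**Proof of Theorem 2.2 :** Proposition 5.2 gives a ratio of at least $1.13^k/4$. This exceeds $2^{\alpha n}$ for a fixed $\alpha>0$ and all large $n$.

(a) By monotonicity, it is enough to check the hypotheses of Proposition 5.2 at $u=-1/\eta$, $-\eta$ and $\eta$. They hold for every penalty family once $\beta$ is small.

(b) Let $g_-=\inf g$, and choose $u_0$ with $g(u_0)>g_-$. Put $\hat g(u)=\mu\,(g(u_0+\nu u)-g_-)$. Choose $\mu>0$ so that $\hat g(0)=1/\eta$, and then $\nu>0$ so large that $\hat g(-\eta)\le\eta$. Proposition 5.2 applies to $\hat g$ and gives a trajectory $\hat z$. The curve $z=\nu\hat z-u_0e$ is a dual trajectory for $g$, with matrix $\mu\nu Q$ and cost vector $\nu c-u_0e-\mu\nu g_-Qe$. Its ratio of length to distance equals that of $\hat z$. ∎

## 6 Relationship to Known Continuous Trajectories

### 6.1 Barrier Trajectories

For $g_\beta(u)=-\beta/u$, the primal variables follow the barrier trajectory considered in [1],

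$$\beta\dot x=-X^2(Qx+c-\beta X^{-1}e),\qquad X=\operatorname{diag}(x).$$

When $Q$ is a projection, Adler and Verma pair it with the steepest descent trajectory $z=\beta X^{-1}e$. Theorem 2.2(a) applies to exactly this case. Their correspondence therefore cannot be supplemented by a bound, polynomial in $n$, on the ratio of the length of $z$ to the distance it covers.

Allamigeon, Benchimol, Gaubert and Joswig [2] construct central paths with exponential total curvature, also using very large data. Curvature does not force length: a monotone staircase in the plane can turn arbitrarily often and still have ratio at most $\sqrt2$.

### 6.2 Projected Steepest Descent

The steepest descent path of a linear function $a^Tz$ on a polyhedron $\mathcal P$ is the solution of $\dot z\in-a-N_{\mathcal P}(z)$, where $N_{\mathcal P}$ is the normal cone. It exists, is Lipschitz, and is unique for each starting point in $\mathcal P$ [5].

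**Corollary 6.1** *There is an absolute constant $\alpha'>0$ such that, for all large $n$, some linear program in standard form with $n$ variables has a bounded, nonconstant steepest descent path whose Euclidean length is at least $2^{\alpha'n}$ times the diameter of the path.*

**Proof :** With the data of Proposition 5.1, minimize $(x^*)^Tz$ subject to $(I-Q)(z-z^*)=0$ and $z\ge0$. Start at $\bar z(0)$. Almost everywhere, the path satisfies $\dot z=Q(x-x^*)$ for some $x\ge0$ with $x^Tz=0$. Since $(x-\bar x)^T(z-\bar z)\le0$, we have

$$\tfrac12\tfrac d{dt}\|z-\bar z\|^2\le\|\rho\|\,\|z-\bar z\| .$$

So $\|z-\bar z\|\le\delta$ for all time. The path has length at least $L_k/2$ and diameter at most 3. ∎

Theorems 2.2 and 2.3 settle Problem 2.1 up to the constant in the exponent. The best base of the exponential, which lies between $2^\alpha$ and $4$, remains open.
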